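# CHAIN GRAPHS AND THE SEPARATE POOLING OF FINITE PROBABILITY TABLES

Claude

*Autonomous unpublished manuscript*

Each of the $m\ge2$ members of a group holds an arbitrary positive joint distribution for finitely many finite-valued variables. The group has an *agenda* of marginal and conditional tables, and wishes to pool each table from the members' versions of that table alone. We determine, for every agenda, whether this can be done by continuous, anonymous and unanimous operators whose outputs always fit one positive joint distribution. This is possible if and only if the agenda is admissible for a partially complete chain graph. Admissibility means that, whenever a table has a response variable in a chain element, that element and its parents all occur in the table and include all its conditioning variables. The criterion depends neither on $m$ nor on the numbers of values, and it can be checked in polynomial time. When it holds, the conditional logarithmic pools of Faria and Smith extend to the whole agenda.

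*Key words and phrases.* Opinion pools, chain graphs, compatible conditional distributions, external Bayesianity, topological social choice.

**1. Introduction.** Experts seldom assess a multivariate distribution in one piece. They supply marginal and conditional tables, and a group would like to settle these tables one at a time. Tables which are pooled separately, however, need not belong to any joint distribution.

Much of the axiomatic theory of pooling concerns particular cases of this difficulty. The linear opinion pool treats all marginal distributions separately, and McConway (1981) characterized it by a property of this kind. The logarithmic opinion pool (LogOp) treats all full conditional distributions separately. This is closely related to its being externally Bayesian [Madansky (1964); Genest, McConway and Schervish (1986)]. Dalkey (1975) and Genest (1984) showed that the two kinds of requirement conflict. Pennock and Wellman (1999) deduced that no unanimous, nondictatorial formula can be applied to the entries of a Bayesian network consistently under all orderings of the variables.

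Faria and Smith (1997) proposed an intermediate course. Their group adopts a *partially complete chain graph* (PCG) and applies a LogOp to each chain element given its parents. The resulting pools are *conditionally externally Bayesian* (CEB). In that theory the graph is an assumption, and different orderings give different classes of pools. One may ask whether better operators would make the graph unnecessary and, more generally, which collections of tables can be pooled separately at all.

For yes-or-no judgements, the agendas which force dictatorship are known [see Dokow and Holzman (2010)]. Dietrich and List (2017) determined the agendas of unconditional events on which eventwise pooling must be linear. For marginal and conditional tables, we know only of results on particular agendas, such as those above and the two-stage scheme of Bradley, Dietrich and List (2014).

Here we solve the problem for all agendas of positive tables on finite state spaces, under the axioms of continuity, anonymity and unanimity used by Chichilnisky (1980). We assume no graph, no conditional independence, no external Bayesianity and no likelihood principle. Each table may have its own operator, acting on whole tables in any way that the three axioms allow. The answer is nevertheless a chain graph condition, so the structure which Faria and Smith postulated is forced. Our impossibility results use anonymity where the earlier ones exclude only dictatorship, but they cover every agenda which fails the condition.

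Section 2 states the problem. Section 3 associates a PCG with each agenda and finds three configurations which account for every failure of admissibility. The characterization is given in Section 4. Section 5 gives conditions under which the logarithmic form is also forced, and Section 6 discusses the assumptions. The two main proofs are in the Appendices.

**2. Agendas and coherent pooling operators.** Let $V$ be a finite set of variables. Each $X_v$ takes values in a finite set $\Omega_v$ with at least two points. Write $\Omega_A=\prod_{v\in A}\Omega_v$, and let $\Delta$ be the set of strictly positive distributions on $\Omega_V$. Throughout, $m\ge2$.

A *question* is a pair $q=(A\mid B)$ of disjoint subsets of $V$ with $A\ne\emptyset$. The variables in $A$ are its *responses*, those in $B$ are its *conditions*, and $N=A\cup B$ is its *scope*. Primes and subscripts on $q$ carry over to $A$, $B$ and $N$. We write $(A)$ when $B=\emptyset$.

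An *answer* to $q$ is a positive conditional probability table $\kappa(x_A\mid x_B)$, with one *row* for each $x_B$. The set of answers is $\Delta_q$, and the answer given by $f\in\Delta$ is $f_q$. An *agenda* $\mathcal A$ is any set of questions.

DEFINITION 2.1 (Democratic operator). A map $T_q:\Delta_q^m\to\Delta_q$ is *democratic* if it is continuous, anonymous (invariant under permutations of its arguments) and unanimous [$T_q(\kappa,\dots,\kappa)=\kappa$]. It acts *row by row* if each row of its value depends only on the corresponding rows of its arguments.

DEFINITION 2.2 (Poolable agenda). A family $(T_q)_{q\in\mathcal A}$ is *coherent* if for all $f_1,\dots,f_m\in\Delta$ there is a $g\in\Delta$ with

$$g_q=T_q(f_{1,q},\dots,f_{m,q})\qquad\text{for every }q\in\mathcal A. \tag{1}$$

The agenda is *poolable* if it has a coherent family of democratic operators.

The conditional LogOp for $(A\mid B)$ is

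$$\Lambda(x_A\mid x_B)\propto\prod_{i=1}^m f_i(x_A\mid x_B)^{w_i(x_B)},\qquad \sum_{i=1}^m w_i(x_B)=1. \tag{2}$$

We shall use two elementary facts. First, conditioning (2) on some of the responses gives the LogOp, with the same weights, of the members' conditioned rows. Second, two positive $2\times2$ tables $K(a\mid b)$ and $L(b\mid a)$ are the conditionals of one joint table if and only if they have the same odds ratio [see Arnold and Press (1989)].

**3. The PCG induced by an agenda.**

DEFINITION 3.1 (PCG). A *partially complete chain graph* is an ordered partition $D_1,\dots,D_n$ of $V$ into *chain elements*, together with *parent sets* $\pi(D_j)\subseteq D_1\cup\dots\cup D_{j-1}$.

Each element is drawn as a complete undirected graph, with an arrow to each of its variables from each of its parents. A parent set may contain only part of an earlier element. In this respect the definition is slightly wider than that of Faria and Smith (1997), who draw arrows from whole elements.

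DEFINITION 3.2 (Admissibility). A question $(A\mid B)$ is *admissible* for a PCG if

$$B\subseteq D\cup\pi(D)\subseteq A\cup B\qquad\text{for every element }D\text{ meeting }A. \tag{3}$$

An agenda is admissible if all its questions are.

Given an agenda, draw an arrow $u\to v$ whenever some question has $u$ as a condition and $v$ as a response. We say that the question *witnesses* the arrow and that $u$ is a parent of $v$. Take the strongly connected components of this directed graph, in a topological order, as chain elements. Let $\pi(D)$ consist of the variables outside $D$ with an arrow into $D$. The result is the *induced PCG* $\mathcal G(\mathcal A)$. For this PCG the first inclusion in (3) holds automatically.

DEFINITION 3.3 (Clashes and rings). Questions $q$ and $q'$ form a *clash* if $A\cap A'\ne\emptyset$ and $B\not\subseteq N'$.

Questions $q_0,\dots,q_k$, where $k\ge1$ and indices are taken modulo $k+1$, form a *ring* if:

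(i) there are variables $z_j\in A_j\cap B_{j+1}$ with $z_j\notin A_l$ for $l\ne j$;

(ii) $A_j\cap B_l=\emptyset$ unless $l=j+1$.

The ring is *balanced* if the sets $F_j=B_j\setminus A_{j-1}$ are all equal.

By (ii), no variable in any $F_j$ is a response of a question in the ring. Also, $z_j$ occurs only in $q_j$ and $q_{j+1}$.

THEOREM 3.4. *If $\mathcal A$ is not admissible for $\mathcal G(\mathcal A)$, then it contains a clash, an unbalanced ring, or a balanced ring with $k\ge2$.*

PROOF. A *defect* is a question $q$ together with a directed path, possibly of length zero, from $A$ to a variable in $N$ which has a parent outside $N$.

Defects exist. Indeed, some element $D$ meets some $A$ while a variable of $D\cup\pi(D)$ lies outside $N$. Follow a path from this variable through $D$ to $A\cap D$. The successor of its last vertex outside $N$ lies in $D\cap N$, and so can be reached from $A$.

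Choose a defect whose path $z_0\to\dots\to z_k$ is shortest. Call its question $q_0$, and let $w\notin N_0$ be a parent of $z_k$. Minimality, applied backwards along a path, gives the following property of every question.

$(*)$ *If a path of length less than $k$ starts in $A$ and ends in $N$, then all its vertices and all their parents lie in $N$.*

Let $q'$ witness $w\to z_k$. If $k=0$, then $q'$ and $q_0$ form a clash. If $k\ge1$, minimality gives $z_k\in B_0$, so that $z_k\to z_0$. Also, $w$ is not a parent of $z_0$, by $(*)$, and hence $z_0\notin A'$.

Suppose $k=1$. By $(*)$, the parent $z_0$ of $z_1$ lies in $N'$, and thus in $B'$. Then $q_0,q'$ is a ring. It is unbalanced because $w\in B'\setminus N_0$.

Suppose $k\ge2$, and let $q_j$ witness $z_{j-1}\to z_j$ for $1\le j\le k$. By minimality there is no shortcut $z_i\to z_j$ with $j\ge i+2$. We show that $z_k\to z_0$ is the only backward arrow.

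Otherwise choose $z_j\to z_i$ with $i<j$, $(i,j)\ne(0,k)$ and $i$ least. The path $z_{i+1}\to\dots\to z_j\to z_i$ has length less than $k$, so the parents of $z_i$ lie in $N_{i+1}$. If $i\ge1$, this gives either the shortcut $z_{i-1}\to z_{i+1}$ or the arrow $z_i\to z_{i-1}$. Both are excluded. Hence $i=0$, $j<k$ and $z_k\in N_1$. Since there is no shortcut, $z_k\in B_1$.

Applying $(*)$ to $z_1\to\dots\to z_k$ gives $w\in N_1$. The parent $z_j$ of $z_0$ lies in $N_0$, so $(*)$ applied to $z_0\to\dots\to z_j$ puts all parents of $z_1$ in $N_0$. Thus $w\notin B_1$, so $w\in A_1$, and we have arrows $z_0\to w$ and $z_k\to w$. Now $(*)$ for $q'$ and the path $z_k\to w$ gives $z_0\in N'$. Hence $z_0\in B'$, which produces the shortcut $z_0\to z_k$, a contradiction.

The only arrows among $z_0,\dots,z_k$ are therefore those of the cycle. This gives (i), and shows that $z_j\in N_l$ only for $l=j,j+1$.

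The proof of (ii) uses only this fact and $(*)$, so by cyclic symmetry we may take $l=0$. Suppose $s\in A_j\cap B_0$ with $1\le j<k$. If $j\ge2$, the path $z_0\to\dots\to z_{j-1}\to s$ puts $z_1$ in $N_0$. If $j=1$, the path $s\to z_0$ puts $z_k$ in $N_1$. Both are impossible. Thus $q_0,\dots,q_k$ is a ring with $k\ge2$. $\square$

**4. Characterization of poolable agendas.** Our main result is the following.

THEOREM 4.1. *Let $m\ge2$ and let every $\Omega_v$ be finite with at least two points. For any agenda $\mathcal A$ the following are equivalent.*

(a) *$\mathcal A$ is poolable.*

(b) *$\mathcal A$ has a coherent family of democratic operators acting row by row.*

(c) *$\mathcal A$ is admissible for some PCG.*

(d) *$\mathcal A$ is admissible for $\mathcal G(\mathcal A)$.*

It rests on two theorems, proved in Appendices A and B respectively.

THEOREM 4.2 (Impossibility). *An agenda which contains a clash, an unbalanced ring, or a balanced ring with $k\ge2$ is not poolable.*

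THEOREM 4.3 (Extension of conditional LogOps). *Fix a PCG and, for each element $D$, a conditional LogOp $\Lambda_D$ for $(D\mid\pi(D))$. There is a continuous, unanimous map $T:\Delta^m\to\Delta$ such that $g=T(f_1,\dots,f_m)$ has the following properties.*

(i) *$g(x_D\mid x_{\pi(D)})=\Lambda_D(x_D\mid x_{\pi(D)})$ for every element $D$.*

(ii) *For every admissible question, each row of $g_q$ depends only on the corresponding rows of $f_{1,q},\dots,f_{m,q}$.*

*If all the weights equal $1/m$, then $T$ is anonymous.*

PROOF OF THEOREM 4.1. Clearly (b) implies (a) and (d) implies (c). Theorems 3.4 and 4.2 show that (a) implies (d). Under (c), take $T$ from Theorem 4.3 with equal weights. By (ii), equation (1) defines row by row operators $T_q$, which are coherent, anonymous and unanimous. They are continuous because an answer extends continuously to an element of $\Delta$ on multiplication by uniform distributions. $\square$

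Testing (d) requires one computation of strongly connected components, followed by set inclusions. It therefore takes time polynomial in $|V|$ and $|\mathcal A|$.

The familiar poolable agendas are special cases. Marginal tables correspond to the PCG without edges, and full conditional tables to the PCG with one element. The theorem also permits combinations such as

$$(1\mid2),\quad(2\mid1),\quad(3\mid1),\quad(3,4\mid1),\quad(2,3\mid1),\quad(1,2,3,5),\quad(5).$$

The smallest examples of the three obstructions are, in order,

$$\{(1),\,(1\mid2)\},\qquad\{(1\mid2),\,(2\mid1,3)\},\qquad\{(1\mid2),\,(2\mid3),\,(3\mid1)\}.$$

COROLLARY 4.4. *For a directed graph on $V$ without loops, consider the tables $(v\mid\mathrm{pa}(v))$, $v\in V$.*

(a) *They form a poolable agenda if and only if $\{v\}\cup\mathrm{pa}(v)$ is constant along every directed cycle.*

(b) *The tables of two different graphs never form a poolable agenda together. In particular, the factorizations along two different orderings of the variables do not.*

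PROOF. For (a), condition (d) says that $\{v\}\cup\mathrm{pa}(v)=D\cup\pi(D)$ for every $v$ in each strongly connected component $D$. For (b), a variable with two different parent sets gives a clash. $\square$

A directed cycle of any length at least three is thus not poolable, although every proper subset of its tables is. So poolability cannot be decided by inspecting subagendas of bounded size.

**5. Separate poolings which are necessarily CEB.** The construction in Theorem 4.3 uses LogOps inside chain elements. For row by row operators this cannot in general be avoided. The argument is a Cauchy equation of the kind used by Genest, Weerahandi and Zidek (1984) and Dietrich (2019).

THEOREM 5.1. *Let $\mathcal A$ consist of all questions admissible for a PCG, and let $(T_q)$ be a coherent family of democratic operators acting row by row. If the element $D$ has at least two variables, then the operator for $(D\mid\pi(D))$ is the LogOp with equal weights.*

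PROOF. Split $D$ into nonempty sets $A_1$ and $A_2$. Both $(A_1\mid A_2\cup\pi(D))$ and $(A_2\mid A_1\cup\pi(D))$ are admissible. Fix $x_{\pi(D)}$. Represent a row of the first table by its logarithm in the space $E$ of functions on $\Omega_{A_1}$ modulo constants. Let $\Phi_y:E^m\to E$ be the operator for the row $x_{A_2}=y$.

For $y\ne y'$, the difference $\Phi_y(a)-\Phi_{y'}(a')$ consists of pooled log odds ratios. By coherence, it is determined by the pooled answer to the second question. Multiply each member's distribution by an individual positive function of $x_{A_1}$. This leaves the answers to the second question unchanged, and adds an arbitrary $s\in E^m$ to both $a$ and $a'$. Hence

$$\Phi_y(a+s)-\Phi_y(a)=\Phi_{y'}(a'+s)-\Phi_{y'}(a')\qquad\text{for all }a,a',s.$$

The left side therefore does not depend on $a$. Since $\Phi_y$ is continuous and $\Phi_y(0)=0$, it is linear. Anonymity and unanimity make it the arithmetic mean. The same holds with $A_1$ and $A_2$ exchanged, and the two conditional tables determine the positive table for $D$. $\square$

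In this setting, conditional external Bayesianity on such elements is a consequence of the other requirements.

**6. Discussion.** None of the three axioms can be omitted from Theorem 4.1. Without anonymity, a dictator serves every agenda. Without unanimity, a fixed distribution does.

To see that continuity is needed, take binary variables and the clash $\{(1),(1\mid2)\}$. A marginal probability $\alpha$ is compatible with conditional probabilities $(\beta_0,\beta_1)$ exactly when it lies strictly between them or all three are equal. Average the members' values of $\alpha$, of $\min(\beta_0,\beta_1)$ and of $\max(\beta_0,\beta_1)$. Assign the averaged maximum to $\beta_1$ and the averaged minimum to $\beta_0$, reversing this choice if every member has $\beta_0>\beta_1$. This rule is coherent, anonymous and unanimous.

The members' distributions have been unrestricted. If they all factorize over the PCG, then the product $\prod_D\Lambda_D$ of Faria and Smith is already unanimous and has properties (i) and (ii) of Theorem 4.3. The work in Appendix B lies in retaining unanimity when the members believe in further dependencies. We do not claim that the pool constructed there preserves conditional independence.

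Finally, the impossibility proofs use the topology of finite-dimensional spheres. They do not settle the corresponding problem for continuous variables.

## APPENDIX A

**Proof of Theorem 4.2.** Suppose that a coherent family of democratic operators exists. We obtain a contradiction for each of the three configurations.

To give a variable a *sign* is to fix a map from its state space onto $\{-1,1\}$. We describe members' distributions and answers through signs and a few named variables. It is understood that a signed variable is uniform given its sign and that unnamed variables are uniform, all independently of everything else. Answers so described do not depend on unnamed conditions. Pooled answers need not have this form.

The following lemma is essentially the theorem that spheres carry no means [Aumann (1944); Eckmann (1954); Chichilnisky (1980)].

LEMMA A.1. *Let $\mathbb B$ be a closed ball about $0$ in $\mathbb R^d$. Let $\Psi:\mathbb B^m\to\mathbb R^d$ be continuous and symmetric, with $\Psi(u,\dots,u)=u$. If $d\ge2$, then $\Psi$ has a zero with every $u_i\in\partial\mathbb B$. If $d=1$, it has a zero with all but at most one $u_i$ in $\partial\mathbb B$.*

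PROOF. For $d=1$, move the arguments one at a time from the left endpoint to the right and use the intermediate value theorem.

For $d\ge2$, if there were no such zero, then normalizing $\Psi$ would give a map $(\partial\mathbb B)^m\to\partial\mathbb B$. By symmetry, its restrictions to the $m$ coordinate spheres have a common degree $r$. The homology class of the diagonal is the sum of the classes of these spheres. Hence $1=mr$, which is impossible. $\square$

A.1. *Clashes.* Let $v\in A\cap A'$ have sign $\xi$. Put $W=B\setminus N'\ne\emptyset$ and $W'=B'\setminus N$. Fix a value $c$ of the variables in $(N\cap N')\setminus\{v\}$. Every answer $\kappa$ to $q$ determines

$$h_\kappa(w)=\Pr(\xi=1\mid c,\ X_W=w).$$

Call $\kappa$ *flat at $a$* if $h_\kappa\equiv a$. In that case every $g$ with $g_q=\kappa$ has $g(\xi=1\mid c)=a$. Define flatness for $q'$ in the same way, using $W'$. If $W'=\emptyset$, every answer to $q'$ is flat. Compatible flat answers must be flat at the same value.

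Let $u$ range over the functions on $\Omega_W$ with zero sum and Euclidean norm at most $1/4$. Choose $\delta\in(0,1/8)$ so that $\max u>\delta$ and $\min u<-\delta$ whenever $\|u\|=1/4$, and likewise for $W'$ if it is nonempty. For $a\in\{\frac12,\frac12+\delta\}$, let $\kappa(a,u)$ be the answer to $q$ under which $\xi=1$ with probability $a+u(w)$. Define $\kappa'(a,u')$ similarly for $q'$.

Say that $\kappa(a,u)$ *accommodates* $s$ if $s=a+\sum_w\nu(w)u(w)$ for some positive distribution $\nu$. It always accommodates $a$. When $\|u\|=1/4$, it accommodates both $\frac12$ and $\frac12+\delta$. If $\kappa(a,u)$ and $\kappa'(a',u')$ accommodate a common value, then they are the answers of one $f\in\Delta$. To obtain it, make $X_W$ and $X_{W'}$ conditionally independent given $\xi$.

Apply Lemma A.1 to the centred function $h$ of the pooled answer. For each $a$, we obtain a profile $\Pi_a$ of answers $\kappa(a,u_i)$ whose pool is flat. All members but one accommodate both values, and by anonymity we may choose who the exception is. Pairing $\Pi_a$ with the unanimous answer $\kappa'(a,0)$ shows that its pool is flat at $a$.

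Let $a\ne a'$ be the two values. If $W'\ne\emptyset$, construct $\Pi'_{a'}$ for $q'$ in the same way. Let member 1 be the exception in $\Pi_a$ and member 2 the exception in $\Pi'_{a'}$. Each member's two answers are then compatible, but the pooled answers are flat at different values.

If $W'=\emptyset$, let member 1 answer $q'$ by $\kappa'(a,0)$ and the others by $\kappa'(a',0)$. This profile is compatible with $\Pi_a$ when the exception is member 1, and with $\Pi_{a'}$ when the exception is member 2. Its pool would be flat at both $a$ and $a'$. Each case is a contradiction.

A.2. *Notation for rings.* Give each $z_j$ a sign $\xi_j$, and write $T_j$ for $T_{q_j}$. Put

$$S=A_k\cap B_0,\qquad F=\bigcap_jF_j,\qquad C=(F_0\cap F_k)\setminus F,\qquad W=F_0\setminus F_k.$$

These four sets partition $B_0$. Fix $e\in\Omega_F$. For $b=\pm1$, fix $y_b\in\Omega_S$ in which $z_k$ has sign $b$. For any answer $\kappa$ to $q_0$, put

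$$h_\kappa(b,c,w)=\kappa(\xi_0=1\mid y_b,e,c,w).$$

In every profile below, all members answer $q_j$, for $1\le j<k$, by an *$\varepsilon$-copy*: whatever the conditions, $\xi_j$ differs from $\xi_{j-1}$ with probability $\varepsilon$.

A distribution $g$ supplied by (1) will always be conditioned on $X_F=e$. Since $F\subseteq B_j$ for every $j$, this retains the rows of the pooled answers at $e$. By unanimity,

$$g(\xi_0\ne\xi_{k-1})\le k\varepsilon. \tag{4}$$

Note that having a prescribed answer is a homogeneous linear condition, $f(x_N)=\kappa(x_A\mid x_B)f(x_B)$. It makes sense for signed measures and passes to limits.

A.3. *Unbalanced rings.* If $F_j\subseteq F_{j-1}$ for every $j$, the ring is balanced. We may therefore number the questions so that $W\ne\emptyset$.

The functions $u(b,c,w)$ with $\sum_wu(b,c,w)=0$ for all $b,c$ form a space of dimension at least 2. For $\|u\|\le1/4$, let $\kappa_u$ be the answer to $q_0$ under which $\xi_0=1$ with probability $\frac12+u(\xi_k,c,w)$. Apply Lemma A.1 to the function $h$ of the pooled answer, centred in $w$. We obtain nonzero $u_1,\dots,u_m$ such that

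$$\kappa^*=T_0(\kappa_{u_1},\dots,\kappa_{u_m})\quad\text{has}\quad h_{\kappa^*}(b,c,w)=h^*(b,c),$$

independently of $w$.

Choose $c_i$ with $u_i(\cdot,c_i,\cdot)\neq0$. For every sufficiently small $\lambda$ there are positive distributions $\nu_{i,b}$ on $\Omega_W$ such that the table

$$K_i(1\mid b)=\tfrac12+\sum_w\nu_{i,b}(w)\,u_i(b,c_i,w)$$

has log odds ratio $\lambda$. Fix one such $\lambda$, common to all members, with

$$\lambda\ne\operatorname{logit}h^*(1,c)-\operatorname{logit}h^*(-1,c)\qquad\text{for every }c. \tag{5}$$

Fix a positive table $L(b\mid a)$ with log odds ratio $\lambda$. We construct $f_i^\varepsilon\in\Delta$ which answers $q_1,\dots,q_{k-1}$ by $\varepsilon$-copies and $q_k$ by $L(\xi_k\mid\xi_{k-1})$, and whose answer to $q_0$ tends to $\kappa_{u_i}$ as $\varepsilon\to0$.

*The main term.* Let $t_i$ be the joint table with conditionals $K_i$ and $L$. Extend it to a law of $(\xi_0,\xi_k,X_W)$ in which $X_W\sim\nu_{i,b}$ given $\xi_k=b$, and $\xi_0$ follows $\kappa_{u_i}$ at $c_i$. Generate $\xi_1,\dots,\xi_{k-1}$ from $\xi_0$ by successive $\varepsilon$-copies, with independent errors.

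The copies act by an invertible matrix which tends to the identity. We can therefore replace the marginal $t_i$ by a positive $t_i^\varepsilon\to t_i$, keeping the law of $X_W$ given $(\xi_0,\xi_k)$, so that $(\xi_{k-1},\xi_k)$ has exactly the law $t_i$. Call the resulting law $P$. Since $W\cap N_k=\emptyset$, it has the required answers to $q_1,\dots,q_k$.

*The other values of $X_C$.* For $c\ne c_i$, choose a variable $s\in C$ at which $c$ and $c_i$ differ. Let $c^-$ be $c$ with that coordinate reset to its value in $c_i$. Since $s\in(F_0\cap F_k)\setminus F$, there is a $j$ with $1\le j<k$ and $s\notin N_j$.

Define $P_c$ by cutting the ring at $j$. Draw $X_W$ and $\xi_j$ uniformly and independently. Then generate $\xi_{j+1},\dots,\xi_k,\xi_0,\dots,\xi_{j-1}$ in turn, using the copies, $L$, and $\kappa_{u_i}$ at $c$. With $\mathbf 1_c$ denoting a point mass on $\Omega_C$ and $d(c)$ the Hamming distance from $c$ to $c_i$, put

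$$f_i^\varepsilon\propto P\otimes\mathbf 1_{c_i}+\sum_{c\ne c_i}\eta^{d(c)}\,P_c\otimes(\mathbf 1_c-\mathbf 1_{c^-}).$$

Every term satisfies the linear conditions for $q_1,\dots,q_k$. At the cut question this is because its marginal on $N_j$ vanishes, and at the others it holds by construction. On $\{X_C=c\}$ the leading term as $\eta\to0$ is $\eta^{d(c)}P_c$, or $P$ if $c=c_i$. So for sufficiently small $\eta=\eta(\varepsilon)>0$, the distribution $f_i^\varepsilon$ is positive and has the required properties.

*The contradiction.* Let $g$ be a limit point, as $\varepsilon\to0$, of the conditioned distributions supplied by (1). By continuity, $g$ satisfies the linear condition for $\kappa^*$. By (4), $\xi_0=\xi_{k-1}$ almost surely. Choose $c$ with $g(c)>0$. Since $C\subseteq B_k$,

$$g(\xi_0=a,\ y_b\mid c)=g(\xi_{k-1}=a\mid c)\,L(b\mid a)\,\gamma_b$$

for constants $\gamma_b>0$. In particular $g(y_b\mid c)>0$. Also $g(\xi_0=1\mid y_b,c)=h^*(b,c)\in(0,1)$. The displayed table is therefore positive, and its log odds ratio equals both sides of (5). This is a contradiction.

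A.4. *Balanced rings with $k\ge2$.* Now $C=W=\emptyset$. For an answer $\kappa$ to $q_0$, put $\lambda(\kappa)=\operatorname{logit}h_\kappa(1)-\operatorname{logit}h_\kappa(-1)$.

*Step 1.* There is a symmetric function $\Gamma$ with $\Gamma(0,\dots,0)=0$ such that, for all positive $2\times2$ tables $K_i(\xi_0\mid\xi_k)$,

$$\lambda\big(T_0(K_1,\dots,K_m)\big)=\Gamma\big(\lambda(K_1),\dots,\lambda(K_m)\big). \tag{6}$$

To see this, choose for each real $\lambda$ one positive table $L^\lambda(b\mid a)$ with that log odds ratio, and put $L_i=L^{\lambda(K_i)}$. Let member $i$ give $(\xi_0,\xi_k)$ the joint law with conditionals $K_i$ and $L_i$, and generate $\xi_1,\dots,\xi_{k-1}$ by $\varepsilon$-copies. This member's answer to $q_k$ tends to $L_i$.

Take a limit point $g$ as before. The table $g(\xi_0=a,y_b)=g(\xi_{k-1}=a,y_b)$ is positive, and its log odds ratio is the left side of (6). On the other hand, $B_k\setminus F\subseteq A_{k-1}$. Since $k\ge2$, the question $q_{k-1}$ is answered by a copy, so these variables are uniform given $\xi_{k-1}$. Hence $g(y_b\mid\xi_{k-1}=a)$ is determined by $T_k(L_1,\dots,L_m)$, and thus by the numbers $\lambda(K_i)$. This proves (6). The stated properties of $\Gamma$ follow from anonymity and unanimity.

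*Step 2.* Fix $\rho\in(0,\frac12)$. Let $K^p$ be the table under which $\xi_0=1$ with probability $p$, whatever $\xi_k$. Move the members one at a time from $K^\rho$ to $K^{1-\rho}$. The pooled value of $h(1)$ passes from $\rho$ to $1-\rho$, so it equals $\frac12$ at some profile $(K^{p_1},\dots,K^{p_m})$. By anonymity, we may assume $p_i\in\{\rho,1-\rho\}$ for $i\ge2$. By (6), the pooled value of $h(-1)$ at this profile is also $\frac12$.

*Step 3.* Let $\delta>0$ be small and $\mu\in\{0,1\}$. Choose $\varepsilon$ so that $k-1$ successive copies change the sign with probability $\alpha=2\rho\delta$. Then $\varepsilon\le\alpha$.

Member $i$ sets $\xi_0=1$ with probability $p_i$ and generates the copies. The member then generates $\xi_k$ with conditional mean

$$\frac{\mu\delta}{4}\,\xi_{k-1}+\frac{t_i}{4}\big(\xi_0-E_i[\xi_0\mid\xi_{k-1}]\big),\qquad t_i\in[-1,1].$$

All members give the same answer to $q_k$, and its log odds ratio is $\mu\delta+O(\delta^3)$. By Bayes' rule, the conditional mean of $\xi_0-E_i[\xi_0\mid\xi_{k-1}]$ is $2\alpha/p_i+O(\alpha^2)$ given $\xi_0=1$, and $-2\alpha/(1-p_i)+O(\alpha^2)$ given $\xi_0=-1$. Thus, as $\delta\to0$ with $\rho$ fixed, the answer $K_i$ to $q_0$ satisfies

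$$K_i\to K^{p_i},\qquad \lambda(K_i)=\mu\delta+\frac{2\rho\,t_i}{p_i(1-p_i)}\,\delta+O(\delta^2),$$

uniformly in $t_i$.

For small $\delta$ we can choose $t_1$ so that $\lambda(K_1)=\mu\delta$. For $i\ge2$ the coefficient of $t_i\delta$ exceeds 2, so we can make $\lambda(K_i)$ equal to either $0$ or $\delta$. Choose the vector of log odds ratios to be $(\delta,0,\dots,0)$ when $\mu=1$, and $(0,\delta,0,\dots,0)$ when $\mu=0$. By (6), the pooled log odds ratio has the same value $\lambda^*$ in both cases.

Let $g$ be supplied by (1) in either case. The common answer to $q_k$ gives $g(y_b)\ge1/(4|\Omega_S|)$. By continuity, the pooled values $h(\pm1)$ tend to $\frac12$. So, for small $\delta$, every entry $g(\xi_0=a,y_b)$ is at least $1/(16|\Omega_S|)$. By (4), it differs from $g(\xi_{k-1}=a,y_b)$ by at most $2k\rho\delta$. Comparing the log odds ratios of these two tables gives

$$|\lambda^*-\mu\delta|\le C_0\,\rho\,\delta,\qquad\mu=0,1,$$

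for all sufficiently small $\delta$, where $C_0$ depends only on $k$ and $|\Omega_S|$. Hence $1\le2C_0\rho$. This is false for small $\rho$, and Theorem 4.2 is proved. $\square$

## APPENDIX B

**Proof of Theorem 4.3.** We define $T(f_1,\dots,f_m)$ as the law of the output of a random procedure. The procedure draws a configuration from a randomly chosen member and then revises parts of it. Each revision either keeps the current values or draws from a residual distribution, as in the usual coupling construction [Lindvall (1992)]. The revisions are arranged in a tree, so that those affecting an admissible table use only information contained in that table.

B.1. *The tree of cells.* A *cell* is a triple $(B,D,H)$ of one of two kinds. For each chain element $D$ there is an *element cell*, with $B=\pi(D)$. For each set $B$ which is the parent set of some element there is a *context cell*, with $D=\emptyset$.

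In both cases the *territory* $H$ is the largest union of elements which contains $D$ and whose other elements $D'$ satisfy

$$B\subseteq\pi(D')\subseteq B\cup H,\qquad\text{and}\quad\pi(D')\cap D\ne\emptyset\ \text{ if }D\ne\emptyset. \tag{7}$$

It exists because these requirements are preserved by unions. In the chain order, $B$ precedes all of $H$. If $D\ne\emptyset$, then $D$ is the first element of $H$.

LEMMA B.1. *If the territories of two distinct cells meet, the cells can be labelled $(B,D,H)$ and $(\tilde B,\tilde D,\tilde H)$ so that*

$$B\subseteq\tilde B\subseteq B\cup H,\qquad\tilde H\subseteq H\setminus D,$$

*where $B=\tilde B$ only if the first is a context cell and the second an element cell.*

PROOF. A shared element $D'$ satisfies $B\cup\tilde B\subseteq\pi(D')\subseteq(B\cup H)\cap(\tilde B\cup\tilde H)$. If $b\in B\setminus\tilde B$ and $\tilde b\in\tilde B\setminus B$, then $b\in\tilde H$ and $\tilde b\in H$, so each would precede the other. We may thus assume $B\subseteq\tilde B\subseteq B\cup H$, listing a context cell first when $B=\tilde B$ and there is one.

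If $D=\emptyset$, maximality gives $\tilde H\subseteq H$.

Suppose $D\ne\emptyset$ and $B\ne\tilde B$. Then $\tilde B$ meets $H$, so all of $\tilde H$ follows $D$. Hence $D'\ne D$, so $\pi(D')$ meets $D$, and therefore $\tilde B$ meets $D$. Maximality now gives $\tilde H\subseteq H\setminus D$.

It remains to exclude two element cells with $B=\tilde B$. In that case $\pi(\tilde D)=B$ misses $D$, so $\tilde D$ is not in $H$. Then $D'\ne\tilde D$, so $\pi(D')$ meets $\tilde D$. This contradicts $\pi(D')\subseteq B\cup H$. $\square$

Say that the second cell in the lemma lies *below* the first. The cells then form a tree, whose root is the context cell $(\emptyset,\emptyset,V)$. The territories of the children of a cell $p$ partition $H_p\setminus D_p$, since each element in that set has its own element cell below $p$. Order the children by the first elements of their territories.

For a child $c$ of $p$, let $U_c$ be the smallest union of elements of $H_p\setminus D_p$ such that

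$$M_c=B_p\cup D_p\cup U_c$$

contains $B_c$ and the parents of every element of $U_c$. These elements precede $H_c$, so they lie in the territories of earlier children. Put

$$R_c=(B_p\cup D_p)\cap B_c\cap\bigcap_{D'\subseteq U_c}\pi(D'),$$

the last intersection being over elements. Then $B_p\subseteq R_c\subseteq B_c\subseteq M_c$.

B.2. *The procedure.* A *draft* for the cell $p=(B,D,H)$ is a pair $(I,Y)\in\{1,\dots,m\}\times\Omega_H$. Its *standard law* given $x_B$ is

$$\tau_p(i,y\mid x_B)=\frac1m\,\Lambda_D(y_D\mid x_B)\,f_i(y_{H\setminus D}\mid x_B,y_D),\qquad\Lambda_\emptyset=1. \tag{8}$$

The procedure for $p$ receives $x_{B_p}$ and a draft $(I,Y)$, and returns $X_{H_p}$. It sets $X_{B_p}=Y_{B_p}=x_{B_p}$ and $X_{D_p}=Y_{D_p}$. For each child $c$ in turn, it then prepares a draft $(I',Y')$ and runs the procedure for $c$ on $X_{B_c}$ and this draft. Fresh randomness is used at every step.

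The draft for $c$ is prepared as follows. Write $R=R_c$ and $M=M_c$. Let $P$ be the law of the steps performed so far when the draft for $p$ has its standard law. For values agreeing with $x_R$, put

$$a(i,x_M)=P(I=i,\ Y_M=X_M=x_M\mid x_R),$$

$$b(i,x_{B_c},x_{D_c})=\frac1m\,P(X_{B_c}=x_{B_c}\mid x_R)\,\Lambda_{D_c}(x_{D_c}\mid x_{B_c}).$$

Let $\theta=\theta(x_R)$ be the largest number such that, for all these values and all $i$,

$$\frac\theta m f_i(x_M\mid x_R)\le a(i,x_M),$$

$$r(i,x_{B_c},x_{D_c}):=b(i,x_{B_c},x_{D_c})-\frac\theta m f_i(x_{B_c},x_{D_c}\mid x_R)\ge0.$$

*Keeping.* If $X_M=Y_M$, then with probability $\theta f_I(X_M\mid x_R)/\{m\,a(I,X_M)\}$ set $(I',Y')=(I,Y_{H_c})$.

*Redrawing.* In all other cases, draw $(I',Y'_{D_c})$ with probabilities proportional to $r(\cdot,X_{B_c},\cdot)$. Draw the rest of $Y'$ from $f_{I'}(\cdot\mid X_{B_c},Y'_{D_c})$.

Inductively, every draft survives unchanged with positive probability, so $a$ and $\theta$ are positive. The definitions give

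$$P(\text{redrawing},\ X_{B_c}=x_{B_c}\mid x_R)=\sum_{i,\,x_{D_c}}r(i,x_{B_c},x_{D_c}). \tag{9}$$

Since (8) is positive, no input ever calls for a redrawing whose weights all vanish.

Let $T(f_1,\dots,f_m)$ be the law of $X_V$ when the root receives a standard draft. This law is positive.

The probability of each execution is continuous in the profile, by induction along the steps. The only factor in doubt is a normalized $r$ at a profile where its sum vanishes. That factor is bounded, and by (9) the probability of reaching it tends to zero. So $T$ is continuous.

If all members agree, induction gives $\theta=1$ and keeping with probability one at every step. So $T$ is unanimous. With equal weights the construction is symmetric in the members, and $T$ is anonymous.

B.3. *The information used.* Call a pair $(R,M)$ *closed in $p$* if:

- $B_p\subseteq R\subseteq B_p\cup D_p\subseteq M\subseteq B_p\cup H_p$;
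- $M\setminus B_p$ is a union of elements;
- $R\subseteq\pi(D')\subseteq M$ for every element $D'\subseteq M\setminus(B_p\cup D_p)$.

For each child $c$, the pair $(R_c,M_c)$ is closed in $p$.

LEMMA B.2. *Let $(R,M)$ be closed in $p$, and fix $x_R$.*

(a) *Under (8), the law of $(I,Y_M)$ given $x_R$ depends on the profile only through the rows $f_i(x_M\mid x_R)$, $i=1,\dots,m$.*

(b) *Given an input agreeing with $x_R$, the law of $X_M$ depends on the draft only through $(I,Y_M)$, and on the profile only through those rows.*

PROOF. Part (a) holds because conditioning a LogOp on some of its responses gives the LogOp of the conditioned rows.

For (b), use induction on the height of $p$ and, within $p$, on the last child whose territory meets $M$. If there is no such child, then $X_M=Y_M$.

Let $c$ be a child with an element $D'\subseteq H_c\cap M$. Then $B_c\subseteq\pi(D')\subseteq M$, so $M_c\subseteq M$ by the minimality of $U_c$. Also $D_c\subseteq M$, since a nonempty $D_c$ either equals $D'$ or meets $\pi(D')$. Finally, $R\subseteq\pi(D')\subseteq B_c\cup H_c$ and $R\cap H_c=\emptyset$. Hence $R\subseteq B_c$, and so $R\subseteq R_c$.

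The pair $(R_c,M_c)$ involves only earlier children. By (a) and the induction hypothesis, the quantities $a$, $b$, $\theta$ and $r$ for $c$ are determined by the rows $f_i(x_{M_c\cup D_c}\mid x_{R_c})$. By the inclusions just proved, they are therefore determined by the rows in the lemma. So is the marginal on $M\cap H_c$ of a redrawing. Thus the law of $(I',Y'_{M\cap H_c})$, given all earlier steps, depends only on those rows and on $(I,Y_M,X_{M_c})$.

The pair $(B_c,\ B_c\cup(M\cap H_c))$ is closed in $c$. By induction on the height, the law of $X_{M\cap H_c}$ given the input to $c$ depends only on $(X_{B_c},I',Y'_{M\cap H_c})$ and the same rows.

The output of a child whose territory misses $M$ is never read in these steps. Composing the steps proves (b). $\square$

LEMMA B.3. *In the procedure started at the root, the draft received by each cell $c$ has law $\tau_c$ given $X_{B_c}$.*

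PROOF. This holds for the root. Suppose it holds for the parent $p$ of $c$, so that $P$ describes the procedure for $p$ given $X_{B_p}$. Write $R=R_c$ and $M=M_c$.

By Lemma B.2(b) and (8), given $I=i$ and $Y_M=X_M=x_M$, the vector $Y_{H_c}$ has law $f_i(\cdot\mid x_M)$. Multiplying by the probability of keeping and summing over $x_{M\setminus B_c}$ gives

$$P(\text{keeping},\ X_{B_c}=x_{B_c},\ I'=i,\ Y'=y\mid x_R)=\frac\theta m\,f_i(x_{B_c},y\mid x_R).$$

By (9), the corresponding probability for redrawing is

$$r(i,x_{B_c},y_{D_c})\,f_i(y_{H_c\setminus D_c}\mid x_{B_c},y_{D_c}).$$

The two add up to $P(x_{B_c}\mid x_R)\,\tau_c(i,y\mid x_{B_c})$. Since $B_p\subseteq R\subseteq B_c$, the lemma follows. $\square$

B.4. *Conclusion.* Lemma B.3 for the element cell of $D$ gives property (i), because that cell sets $X_D=Y_D$.

For (ii), let $(A\mid B)$ be admissible, and let $D$ be the first element meeting $A$. By (3), $\pi(D)\subseteq B\subseteq D\cup\pi(D)\subseteq N$. Every other element $D'$ meeting $A$ follows all of $B$. It therefore satisfies $D'\subseteq A$ and $B\subseteq\pi(D')\subseteq N$.

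If $B\cap D=\emptyset$, let $p$ be the context cell of $B=\pi(D)$. Otherwise let $p$ be the element cell of $D$. In either case the maximality in (7) shows that $(B,N)$ is closed in $p$. By Lemma B.3, the draft for $p$ is standard given $X_{B_p}$. By Lemma B.2, the law of $X_A$ given $X_B=x_B$ then depends only on the rows $f_i(x_A\mid x_B)$, $i=1,\dots,m$. This is property (ii). $\square$
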